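# A short proof of Galesi's characterization of bounded-rank decision trees

Claude

*Autonomous unpublished manuscript*

**Abstract**

Blum's algorithm turns a decision tree into a decision list by removing its leaves one at a time. Galesi proved that on a tree of rank $k$ every possible output is a *tree-like* decision list of rank $k$, and that every such list is equivalent to a tree of rank $k$. We give a short proof by cutting a run of the algorithm at the step that removes the root. The argument applies to any order of removal and shows that the list determines the original tree. We also show that the tree, reduced or not, can be recovered in linear time.

## 1 Introduction

Rivest [R] introduced decision lists and proved that $k$-decision lists, whose terms have at most $k$ literals, are PAC learnable for fixed $k$. Ehrenfeucht and Haussler [EH] proved the same for decision trees of rank $k$. Blum [Bl] connected the two results by converting rank-$k$ trees into $k$-decision lists. Galesi [G96, Theorems 1 and 2] then matched the class $\mathcal T_k$ of rank-$k$ trees with a syntactically defined class $\mathcal L_k$, the tree-like decision lists of rank $k$. He proved that

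- every output of Blum's algorithm on a tree in $\mathcal T_k$ belongs to $\mathcal L_k$, and its two component lists have the functions and ranks of the two subtrees;
- a polynomial-time procedure, *Build-tree*, turns every list in $\mathcal L_k$ into an equivalent tree in $\mathcal T_k$.

We prove both statements in full, without assuming any earlier result. The long part of [G96] is the first statement, which is proved by adding one item at a time to the list and following its shape and rank through two nested inductions. We look instead at a whole run. Until the root disappears, the algorithm is interleaving a run on each subtree. Afterwards it finishes the run on the surviving subtree. This is exactly the recursion that defines tree-like lists.

Tree-like lists and *Build-tree* are due to Galesi, and Proposition 3.1 and Theorem 2 below condense his arguments. By-passing and the two facts about rank in Section 4 come from [Bl]. Our contribution is the proof of Theorem 1, together with the time analysis in Section 6.

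The closest other work concerns lists that exhaust one subtree before starting the other. This depth-first translation is well known; see, for example, [Y+, Proposition 1] and [AJS, Lemma 4.1]. As we recall it, the journal version [G97] of Galesi's report, whose text we could not consult, also restricts tree-like lists to this form and argues by induction on the tree. Such an argument produces one convenient list for each tree. It does not prove the first statement above, because Blum's algorithm may alternate between the subtrees.

## 2 Preliminaries

### 2.1 Literals, terms and items

A *literal* $l$ is a boolean variable or its negation, and $\bar l$ is the opposite literal. A *term* is a string of literals, evaluated as their conjunction. Order matters and repetitions are allowed. The empty term is written $1$. An *item* is a pair $(t,a)$, where $t$ is a term and $a\in\{0,1\}$.

### 2.2 Decision lists and decision trees

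A *decision list* $L$ is a sequence of items whose last term is $1$. Its value $f_L$ on an input is the constant of the first item whose term is true. A comma between sequences denotes concatenation.

A *decision tree* is either a leaf $a\in\{0,1\}$, which computes that constant, or a triple $T=(l,R,S)$. In the second case the root queries the variable of $l$, and $f_T$ equals $f_R$ where $l$ is true and $f_S$ where $l$ is false. We regard $(l,R,S)$ and $(\bar l,S,R)$ as two names for the same tree, so either subtree may be written first. Trees need not be *reduced*: a variable may occur more than once on a path.

The *rank* is given by $\operatorname{rk}(a)=0$ and $\operatorname{rk}(l,R,S)=\operatorname{rk}(R)\oplus\operatorname{rk}(S)$, where

$$p\oplus q=\max\{p,\ q,\ \min(p,q)+1\}.$$

Thus $p\oplus q$ is $p+1$ when $p=q$, and $\max(p,q)$ otherwise.

## 3 Tree-like decision lists

For a sequence $A$ of items, $l\wedge A$ is obtained by writing $l$ in front of every term. We write $A\uplus B$ for any interleaving of $A$ and $B$ that keeps the order of each and ends with the last item of $A$.

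**Definition 3.1 ([G96])** *The tree-like decision lists, or tree lists, are generated by two rules.*

**Basis:** *$(1,0)$ and $(1,1)$ are tree lists.*

**Step:** *If $r$ and $s=s',s''$ are tree lists, $s''$ is nonempty and $l$ is a literal, then every list of the following form is a tree list:*

$$L=\big((l\wedge r)\uplus(\bar l\wedge s')\big),\ s''. \tag{1}$$

**Proposition 3.1** *The last term of a tree list is $1$, and no other term is. In (1), the list $L$ determines $l$, $r$ and $s$.*

**Proof.** The first property passes from $s$ to $L$, since prefixed terms are nonempty and $s''$ is a nonempty final segment of $s$. Applied to $r$ and $s$, it shows that the interleaving in (1) has just one term of length one, namely its last term $l$. So cut $L$ after its first term of length one. That term is $l$, the part after the cut is $s''$, and the items before the cut separate into $l\wedge r$ and $\bar l\wedge s'$ according to their first literal. □

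In particular, the conditions on term lengths that [G96] attaches to $\uplus$ hold automatically, and the next definition is unambiguous.

**Definition 3.2 ([G96])** *The rank $\rho(L)$ and the tree $\tau(L)=\text{Build-tree}(L)$ of a tree list are given by*

$$\begin{array}{lll}
\rho(L)=0, & \tau(L)=a, & \text{if } L=(1,a);\\[2pt]
\rho(L)=\rho(r)\oplus\rho(s),\quad & \tau(L)=(l,\tau(r),\tau(s)),\quad & \text{if } L \text{ has the form (1).}
\end{array}$$

## 4 Remarks on removing leaves

The *item of a leaf* in a tree is $(t,a)$, where $a$ is its label and $t$ lists, from the root down, the literals asserted along the path to it. To *by-pass* a leaf $x$ of a tree $T\neq x$ is to replace the subtree at the parent of $x$ by the subtree at the sibling of $x$. The result is written $T-x$.

Let $T=(l,R,S)$, and let $x$ have item $(t,a)$ in $R$. Directly from these definitions, $x$ has item $(lt,a)$ in $T$, and

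$$T-x=\begin{cases}(l,\ R-x,\ S)&\text{if } R\neq x,\\ S&\text{if } R=x.\end{cases} \tag{2}$$

The same holds for the leaves of $S$, since $T=(\bar l,S,R)$.

A *run* on $T$ repeatedly chooses any leaf of the current tree, writes its item in that tree, and by-passes it. When only one leaf $a$ remains, a final step writes $(1,a)$. The sequence written is the *output* of the run.

*Blum's algorithm* performs a run in which each chosen leaf has depth at most the rank of the current tree. Such a leaf always exists, because moving to a child of least rank lowers the rank. Moreover, by-passing never raises the rank, because $\oplus$ is monotone and is at least each of its arguments. The output is therefore a $\operatorname{rk}(T)$-decision list.

## 5 Main Result

### 5.1 Every run outputs a tree list

**Theorem 1** *If $L$ is the output of any run on a decision tree $T$, then $L$ is a tree list and $\tau(L)=T$.*

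**Proof.** By induction on $T$.

**Basis:** If $T=a$, then $L=(1,a)$.

**Step:** The run ends with a single leaf, so some step removes the root of $T$. Write $T=(l,R,S)$, where $R$ is the subtree containing the leaf chosen at that step. By (2), the run has three phases.

1. Before that step, the current tree is $(l,R',S')$, where $R'$ and $S'$ are what remains of $R$ and $S$. Each step by-passes a leaf within $R'$ or $S'$, and writes the item it has there, prefixed by $l$ or $\bar l$ respectively.
2. At that step, $R'$ is a single leaf $a$. The run writes $(1,a)$ prefixed by $l$, and the current tree becomes $S'$.
3. The rest is a run on $S'$, which writes at least one item.

Thus the steps that choose leaves of $R$ induce a run on $R$, with some output $r$. The others induce a run on $S$, with output $s=s',s''$, where $s'$ comes from phase 1 and $s''$ from phase 3. The three phases say precisely that $L$ has the form (1). By induction, $r$ and $s$ are tree lists with $\tau(r)=R$ and $\tau(s)=S$. Hence $L$ is a tree list and $\tau(L)=(l,R,S)=T$. □

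**Example.** Let $T=(v_1,R,S)$, with $R=(v_2,a_1,(v_3,a_2,a_3))$ and $S=(v_2,b_1,(v_3,b_2,b_3))$. One output of Blum's algorithm is

$$\underbrace{(v_1v_2,a_1),\ (\bar v_1v_2,b_1),\ (v_1v_3,a_2)}_{\text{phase 1}},\ \underbrace{(v_1,a_3)}_{\text{phase 2}},\ \underbrace{(v_3,b_2),\ (1,b_3)}_{\text{phase 3}}.$$

Here $s'=(v_2,b_1)$ is nonempty, so interleaving is needed to describe the outputs of the algorithm.

### 5.2 A tree list has the rank and function of its tree

**Theorem 2** *For every tree list $L$, the tree $\tau(L)$ has rank $\rho(L)$ and computes $f_L$.*

**Proof.** The quantities $\operatorname{rk}(\tau(L))$ and $\rho(L)$ are defined by the same recursion. For the functions we use induction on $L$.

**Basis:** Both $(1,a)$ and $a$ compute the constant $a$.

**Step:** Let $L$ have the form (1). Where $l$ is true, all terms of $\bar l\wedge s'$ are false and the last term of $l\wedge r$ is true, so $f_L=f_r$. Where $l$ is false, all terms of $l\wedge r$ are false and the other items behave as $s',s''$, so $f_L=f_s$. By induction, this is the function computed by $(l,\tau(r),\tau(s))$. □

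**Corollary 5.1 (Galesi's characterization)**

*(a) Every output $L$ of Blum's algorithm on $T\in\mathcal T_k$ belongs to $\mathcal L_k$ and computes $f_T$. If $T=a$, then $L=(1,a)$. Otherwise $L$ has the form (1), where $T=(l,R,S)$ and $r,s$ are tree lists with the functions and ranks of $R,S$ respectively.*

*(b) For every $L\in\mathcal L_k$, the tree $\text{Build-tree}(L)$ belongs to $\mathcal T_k$ and computes $f_L$.*

*In particular, $\mathcal T_k$ and $\mathcal L_k$ represent the same boolean functions.*

**Proof.** Part (b) is Theorem 2. In (a), Theorem 1 shows that $L$ is a tree list with $\tau(L)=T$. If $T$ is not a leaf, this means that $\tau(r)=R$ and $\tau(s)=S$. Apply Theorem 2 to $L$, $r$ and $s$. □

## 6 Recovering arbitrary decision trees in linear time

The report [G96] gives a quadratic bound for *Build-tree*. It also gives a second algorithm, which recovers a *reduced* tree of rank $k\ge1$ with $m$ leaves from Blum's output in time $O(k^2m)$. In fact *Build-tree* is already linear. We charge unit cost for an operation on a literal or a pointer.

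**Theorem 3** *If a tree list $L$ has $m$ items and $N$ occurrences of literals, then $\tau(L)$ can be computed in time $O(m+N)$. In particular, any tree of rank $k\geq1$ with $m$ leaves can be recovered from any output of Blum's algorithm in time $O(km)$.*

**Proof.** Store the list and its terms as linked lists. To make the cut of Proposition 3.1, read the items up to and including the first term of length one. Delete the first literal of each item read, and append the item to one of two queues according to the sign of that literal. The queue that receives the last of these items is $r$. The other is $s'$, and linking the unread remainder $s''$ to it gives $s$ in constant time. Now recurse on $r$ and $s$.

The cost of a cut is proportional to the number of literals it deletes, so all cuts together cost $O(N)$. The remaining calls are the $m$ calls on one-item lists, each of constant cost.

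For an output of Blum's algorithm, $N\le km$ by Section 4, and $\tau(L)$ is the original tree by Theorem 1. □

There are $m-1$ cuts and each reads at most $m$ items, so the time is also $O(m^2)$ on every tree list.

## 7 Comparing the proofs and conclusions

The induction in [G96] splits off the first item of the list, whereas Definition 3.1 splits the list at the root of the tree. Reconciling the two decompositions requires, in the numbering of that report:

- sets of *compatible terms*, and an induction showing that such a term may be placed in front of a tree list (Definition 3.3 and Lemma 3.1);
- a further induction inside the main one, showing that the term of the removed leaf is compatible and gives the correct rank (Claim 1);
- six tree shapes and twelve rank computations for the basis of that claim.

Theorem 1 splits the run at the root as well, so all three disappear. Its proof is a single structural induction that uses neither ranks nor boolean functions. It also proves more: the leaves may be removed in any order, and the output determines the tree itself. Together with Theorem 3, this answers the first question at the end of [G96], on recovering trees that are not reduced. They can be recovered in linear time from the list alone.
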